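# Exact Minimax Risk for the Number of Spikes in Wigner Matrices with Unknown Noise and Arbitrary Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a spiked Wigner matrix has $k_0$ or $k_1$ spikes when the spike strengths, the eigenvectors and the noise law are all unknown. The eigenvectors may be localized, and the standardized noise need only have $p$-th absolute moment at most $M$, where $p>2$. For bounded $k_1$ we find the detection threshold for every $p$ and $M$. Below the threshold we find the limiting minimax risk for every $p\neq4$, provided the $k_0$ primary spikes are not subcritical or have a known common value. For $p>4$ the least favourable noise law is unique and is never Gaussian: its density is the squared ground state of a Schrödinger operator. We also find the limiting risk for diverging $k_1$ when the class contains the Gaussian law.

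**Keywords:** Spiked Wigner matrices, Minimax testing, Least favourable noise, Signed cycles, Localized eigenvectors

## 1. Introduction

Detection in spiked matrix models is well understood under Gaussian noise. Strong spikes create outlying eigenvalues (Baik et al., 2005), while weak spikes allow only tests with non-vanishing error (Onatski et al., 2014; Banerjee and Ma, 2018; El Alaoui et al., 2020). For a known non-Gaussian noise density and a delocalized spike, an entrywise transformation lowers the threshold (Lesieur et al., 2015; Perry et al., 2018), and the optimal error is now known (Chung et al., 2022; Choo et al., 2026a,b).

Sankaranarayanan et al. (2025) posed the test of $k_0$ against $k_1$ spikes as a minimax problem, with the worst case taken over eigenvectors, spike strengths and noise laws. Their main theorem treats the Gaussian Orthogonal Ensemble (GOE), and they leave general Wigner noise open. In this paper we evaluate that worst-case risk over moment classes of noise laws. We assume no density, no symmetry and no delocalization. The answer differs from the GOE answer, and the test that attains it must estimate the noise law and locate the localized part of the signal.

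Sections 1.1 and 1.2 fix the notation and the problem. Section 2 states the exact risks and compares them with earlier work, and Section 3 gives the matching tests. Section 4 outlines the arguments and Section 5 lists what remains open. Complete proofs are in the Appendix.

### 1.1. Notation and terminology

We write $\|\cdot\|_F$ for the Frobenius norm and $\bar\Phi$ for the standard normal tail, so that $\operatorname{erfc}(x)=2\bar\Phi(\sqrt2x)$. Constants $c,C>0$ do not depend on $n$. Laws on $\mathbb R$ carry the weak topology and the Lévy metric $d_L$. The Fisher information of a law $F$ is
$$I(F)=\sup\big\{(\mathbb E_F\chi')^2/\mathbb E_F\chi^2:\ \chi\in C_c^\infty,\ \mathbb E_F\chi^2>0\big\}.$$
It equals $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise. It is convex and lower semicontinuous (Huber and Ronchetti, 2009, Chapter 4). It does not increase under convolution. If $F$ has variance one, then $I(F)\ge1$, with equality only for a Gaussian.

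### 1.2. Setup and mathematical formalization

We observe the symmetric $n\times n$ matrix
$$X=A+W,\qquad W_{ij}=n^{-1/2}\xi_{ij}\ \ (i<j),\qquad W_{ii}=(2/n)^{1/2}\xi_{ii},$$
where $A$ is positive semidefinite and the $\xi_{ij}$, $i\le j$, are i.i.d. with law $F$. The GOE is the case $F=N(0,1)$. For fixed $p>2$ and $M>1$, the law ranges over the compact convex set
$$\mathcal F=\{F:\ \mathbb E\xi=0,\ \mathbb E\xi^2=1,\ \mathbb E|\xi|^p\le M\}.$$

Let $0<\lambda\le\lambda_0\le\beta$ and $k=k_1-k_0\ge1$. The set $\mathcal A_0$ consists of the matrices of rank $k_0$ whose nonzero eigenvalues, the *primary spikes*, lie in $[\lambda_0,\beta]$. Matrices in $\mathcal A_1$ have, in addition, $k$ *secondary spikes* in $[\lambda,\beta]$. The eigenvectors are unrestricted. We test
$$H_0:A\in\mathcal A_0\quad\text{against}\quad H_1:A\in\mathcal A_1 .$$
Tests $\varphi$ may be randomized. For a set $\mathcal N$ of noise laws, the minimax risk is
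$$R_n(\mathcal N)=\inf_\varphi\Big\{\sup_{F\in\mathcal N,\,A\in\mathcal A_0}\mathbb E\varphi+\sup_{F\in\mathcal N,\,A\in\mathcal A_1}\mathbb E(1-\varphi)\Big\}.$$
The expression in braces is the quantity $\mathrm{Risk}^{\mathrm W}$ of Sankaranarayanan et al. (2025), who work with eight moments. Asymptotically powerful tests exist when $R_n(\mathcal F)\to0$.

## 2. Lower Bounds: The Threshold and the Exact Risk Below It

Put $\kappa(F)=\mathbb E_F\xi^4$ if $p>4$, and $\kappa(F)=\infty$ if $p\le4$. Define
$$V(F)=\sum_{m\ge1,\ m\ne2}\frac{(\lambda^2I(F))^m}{m}+\frac{\lambda^4}{\kappa(F)-1},\qquad r(F)=\operatorname{erfc}\Big(\frac k4\sqrt{V(F)}\Big).$$
Then $V$ is lower semicontinuous on $\mathcal F$, and it is finite exactly when $\lambda^2I(F)<1$. Let
$$\lambda_c=\big(\min_{\mathcal F}I\big)^{-1/2}\in(0,1].$$
For the exact risk we assume
$$\lambda_0\ge\lambda_c\quad\text{or}\quad\lambda_0=\beta. \tag{1}$$
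This holds whenever $\lambda_0\ge1$, and it is no restriction when $k_0=0$.

**Theorem 1** *Let $k_0,k_1,\lambda,\lambda_0,\beta$ be fixed.*

*(a) If $\lambda\ge\lambda_c$, then $R_n(\mathcal F)\to0$. If $\lambda<\lambda_c$, then $\liminf R_n(\mathcal F)>0$.*

*(b) If $\lambda<\lambda_c$, $p\ne4$ and (1) holds, then*
$$\lim_{n\to\infty}R_n(\mathcal F)=\operatorname{erfc}\Big(\frac{k_1-k_0}{4}\sqrt{\min_{F\in\mathcal F}V(F)}\Big).$$

*(c) If $\lambda<\lambda_c$ and $p>4$, the minimizer of $V$ is unique. Its density is the square of the normalized ground state of*
$$-4\frac{d^2}{dx^2}+c_2x^2-c_4x^4+c_p|x|^p$$
*for some $c_2\in\mathbb R$ and $c_4,c_p>0$. In particular, it is not Gaussian.*

The closest earlier results concern a fixed noise law. Chung and Lee (2019) and Jung et al. (2020) use linear spectral statistics, for equal known spike strengths and noise with all moments finite. Their basic test has error $r(F)$ with $I(F)$ replaced by $1$, and they improve it for known densities. Their matching lower bounds are for Gaussian noise.

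Choo et al. (2026b) attain the optimal error for one spike against none. They assume a known smooth symmetric density and an eigenvector with entries at most $n^{-\phi}$, where $\phi>3/8$. Their formula has $\frac{\lambda^4}{4}\int f''^2/f$ in place of the last term of $V$. For the estimation of delocalized signals, Montanari et al. (2018) adapt to an unknown smooth density, and Ding et al. (2020) handle heavy tails with self-avoiding walks. Perry et al. (2018) showed that Gaussian noise is the hardest at the level of thresholds. Part (c) shows that it is not the hardest at the level of risks.

**Remark**

1. Suppose $N(0,1)\in\mathcal F$, so that $\lambda_c=1$. For $p<4$ we have $\min V=-\log(1-\lambda^2)-\lambda^4/2$. For $p>4$, including $p=8$, $\min V$ lies strictly between this value and $-\log(1-\lambda^2)$. If $N(0,1)\notin\mathcal F$, then $\lambda_c<1$.

2. The proofs also cover the GOE alone. If $\lambda<1$, and $\lambda_0\ge1$ or $\lambda_0=\beta$, then
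$$R_n(\{N(0,1)\})\to\operatorname{erfc}\Big(\frac k4\sqrt{-\log(1-\lambda^2)}\Big). \tag{2}$$
This is the expression in Theorem 1(b) of Sankaranarayanan et al. (2025), except that $\lambda^2$ must replace their $\lambda$ when $\lambda$ denotes the eigenvalue.

3. Without uniform control of the tails, no $\lambda$ is large enough, as in Bahadur and Savage (1956). Let $B$ be Bernoulli with mean $1/(\lambda^2n)$. Let $\xi$ be $\lambda\sqrt{n/2}\,(B-\mathbb EB)$ plus an independent centred Gaussian that brings the variance to one. Place the primary spikes at fixed diagonal positions, and secondary spikes of size $\lambda$ at $k$ other, uniformly random, diagonal positions. Up to $o(1)$ in total variation, the problem is then to tell a Poisson$(\lambda^{-2})$ variable from the same variable plus $k$. The risk therefore stays positive, although each of these laws has all moments.

When the number of secondary spikes diverges, the price of unknown noise disappears.

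**Theorem 2** *Let $N(0,1)\in\mathcal F$, and let $k_0,\lambda_0,\beta$ be fixed and satisfy (1). If $k\to\infty$, $k_1\le n$ and $k\lambda\to\tau\in[0,\infty]$, then $R_n(\mathcal F)\to\operatorname{erfc}(\tau/4)$.*

For fixed $k_0$, this gives the exact risk on the scale $k\lambda\asymp1$ identified in Theorem 2 of Sankaranarayanan et al. (2025).

## 3. Upper Bounds: Tests that Attain the Minimax Risk

Our tests combine estimators of $\operatorname{tr}A^m$ whose limiting error does not depend on the eigenvectors.

**Proposition 1** *Fix $\chi\in C_c^\infty$. There are randomized statistics $T_1,T_2,\dots$, constructed from $X$ and $\chi$, with the following property. Let $F_n\to F$ in $\mathcal F$ with $\mathbb E_F\chi'=0$, and put $\rho^2=\operatorname{Var}_F(\xi+\chi(\xi))$. Let $A_n\succeq0$ have bounded trace and, unless $\chi=0$, bounded rank. Then, under signal $A_n$ and noise $F_n$, any finitely many of the errors $T_m-\operatorname{tr}A_n^m$ converge jointly to independent $N(0,v_m)$ variables, where*
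$$v_m=2m\rho^{2m}\quad(m\ne2),\qquad v_2=2(\kappa(F)-1).$$
*The index $m=2$ is excluded if $p\le4$.*

Let $e_n(\varphi,F)$ be the larger of $\sup_{\mathcal A_0}\mathbb E\varphi$ and $\sup_{\mathcal A_1}\mathbb E(1-\varphi)$ under noise $F$.

**Theorem 3** *Let $k_0,k_1,\lambda,\lambda_0,\beta$ be fixed and satisfy (1). There is a single sequence of tests $\varphi_n$ such that, whenever $F_n\to F$ in $\mathcal F$,*
$$\limsup_n e_n(\varphi_n,F_n)\le r(F)/2 .$$

In particular, these tests are asymptotically powerful at every $F\in\mathcal F$ with $\lambda^2I(F)\ge1$, uniformly over all eigenvectors.

## 4. Ideas of the Proofs

### 4.1. Proof sketch of Theorem 1

The lower bound is local in the noise law.

**Proposition 2** *Let $F\in\mathcal F$ satisfy $\lambda^2I(F)<1$, and let $\mathcal N$ be a neighbourhood of $F$ in $\mathcal F$. Then $\liminf R_n(\mathcal N)>0$. If $p<4$, or if $p>4$ and $F$ is symmetric, then $\liminf R_n(\mathcal N)\ge r(F)$.*

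Delocalized secondary spikes change the marginal law of an entry by order $1/n$. We perturb the noise so as to cancel as much of this change as the variance constraint allows. What remains is the term $\lambda^4/(\kappa-1)$.

We compute the second moment of the likelihood ratio under a balanced prior, as Banks et al. (2016) do for block models. We then show that the statistics $T_m$ account for all of it, following Janson (1995) and Banerjee and Ma (2018). Part (c) uses the variational method of Huber (1964).

### 4.2. Proof sketch of Proposition 1 and Theorem 3

For a delocalized signal, $\operatorname{tr}A^m$ can be estimated by signed cycles (Aizenman et al., 1987; Banerjee and Ma, 2018) of the entrywise transformed matrix. Localization breaks this in two ways.

First, the map $x\mapsto x+\chi(x)$ distorts signal entries that are comparable to the noise. This happens when an eigenvector lives on about $\sqrt n$ coordinates. We set aside a small sample of entries, as in Bickel (1982), and scan its submatrices, as in Butucea and Ingster (2013). The scan finds $o(n)$ rows that cover almost all such entries, and we leave those rows untransformed.

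Second, cycles miss the walks that return to a coordinate of non-negligible mass. Since $A\succeq0$, such coordinates are visible on the diagonal, and we estimate the excursions between them separately.

The test estimates $\operatorname{tr}h(A)$ for a polynomial $h$ that is nearly constant on $[\lambda_0,\beta]$. This removes the unknown primary spikes.

## 5. Discussion

We have determined the threshold for every moment class, and the limiting risk under (1) for $p\neq4$. We do not determine the limiting risk for $p=4$, where $\operatorname{tr}W^2$ is not uniformly asymptotically normal. Nor do we determine it for unknown subcritical primary spikes or for growing $k_0$. Our scan runs over sets of polylogarithmic size, and we leave open whether the same risk is attainable in polynomial time.

## Appendix A. Auxiliary Lemmas

**Lemma 4** *Let $L_n=d\mathbb Q_n/d\mathbb P_n$ satisfy $\limsup\mathbb E_{\mathbb P_n}L_n^2\le B<\infty$. Then the least sum of errors for testing $\mathbb P_n$ against $\mathbb Q_n$ has a positive lower limit. Suppose also that a statistic $Z_n$ converges in law to $N(0,1)$ under $\mathbb P_n$ and to $N(d,1)$ under $\mathbb Q_n$, where $d\ge0$. Then this lower limit is at least $2\bar\Phi(d/2)-(B-e^{d^2})^{1/2}$.*

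**Proof.** The first claim follows from $(\mathbb E_{\mathbb Q_n}\varphi)^2\le\mathbb E_{\mathbb P_n}L_n^2\cdot\mathbb E_{\mathbb P_n}\varphi$. For the second, let $y(z)=e^{dz-d^2/2}$, let $y_K=\min(y,K)$ with $K\ge1$, and let $Z\sim N(0,1)$. Then
$$\limsup_n\mathbb E_{\mathbb P_n}(L_n-y_K(Z_n))^2\le B-2\mathbb E[y(Z)y_K(Z)]+\mathbb Ey_K(Z)^2,$$
and the right side tends to $B-e^{d^2}$ as $K\to\infty$. The least sum of errors is $\mathbb E_{\mathbb P_n}\min(1,L_n)$, and $\mathbb E\min(1,y_K(Z))=2\bar\Phi(d/2)$. ∎

**Lemma 5** *Let $N$ be even and let $\epsilon$ be uniform on the vectors in $\{\pm1\}^N$ with sum zero. Then $\mathbb Ee^{\langle b,\epsilon\rangle}\le Ce^{|b|^2/2}$ for all $b\in\mathbb R^N$, with $C$ absolute.*

**Proof.** By Fourier inversion, the left side equals $\int_{-\pi}^\pi\prod_j\cosh(b_j+iu)\,du\big/\int_{-\pi}^\pi\cos^Nu\,du$. The denominator is at least $cN^{-1/2}$. For real $x$ we have $\cosh^2x\le e^{x^2}$ and $\sinh^2x\le e^{2|x|}/4\le\frac34e^{x^2}$. Hence
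$$|\cosh(x+iu)|^2=\cos^2u\cosh^2x+\sin^2u\sinh^2x\le e^{x^2}\big(1-\tfrac14\sin^2u\big).$$
The numerator is therefore at most $e^{|b|^2/2}\int_{-\pi}^\pi e^{-N\sin^2u/8}du\le CN^{-1/2}e^{|b|^2/2}$. ∎

**Lemma 6** *If $F\in\mathcal F$ and $\rho_1>I(F)^{-1/2}$, there is $\chi\in C_c^\infty$ with $\mathbb E_F\chi'=0$ and $\operatorname{Var}_F(\xi+\chi(\xi))<\rho_1^2$.*

**Proof.** Choose $\chi_0\in C_c^\infty$ with $\mathbb E\chi_0'=1$ and $\mathbb E\chi_0^2<\rho_1^2$. Let $\omega\in C_c^\infty$ equal $1$ on $[-1,1]$, and set $q_K(x)=x(1-\omega(x/K))$. By dominated convergence, $\mathbb Eq_K^2\to0$ and $\mathbb Eq_K'\to0$ as $K\to\infty$. Take $\chi(x)=q_K(x)-x+(1-\mathbb Eq_K')\chi_0(x)$ with $K$ large. ∎

We write $h_m$ for the coefficient of $z^m$ in a polynomial $h$.

**Lemma 7** *Let $g$ be a real polynomial with $g_0=0$, and let $0<\rho_1\le t$ and $\varepsilon>0$. There is a real polynomial $h$ with $h_0=0$ and $h_2=g_2$ such that*
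$$|h-g|\le\varepsilon\ \text{ on }\{|z|\le\rho_1\},\qquad|h(x)-g(\min(x,t))|\le\varepsilon\ \text{ on }[0,\beta].$$
*In particular, $|h_m-g_m|\le\varepsilon\rho_1^{-m}$.*

**Proof.** The union of the disc and the segment is compact and has connected complement. The two targets define one continuous function on it, holomorphic in the interior. By Mergelyan's theorem, this function is a uniform limit of polynomials. By symmetry under conjugation, we may take the coefficients real. By Cauchy's estimates, the coefficients of $1$ and $z^2$ converge to those of $g$, so correcting them has vanishing cost. The last claim is again Cauchy's estimate. ∎

## Appendix B. Proof of Theorem 1

We first prove Proposition 2.

### B.1. Reduction to regular laws

Call $F\in\mathcal F$ *regular* if $\mathbb E|\xi|^p<M$ and $F$ has a smooth positive density $f$ with every ratio $f^{(j)}/f$ bounded.

There is a symmetric $F^\circ\in\mathcal F$ with finite information and $p$-th moment below $M$, whose fourth moment is infinite if $p<4$. To construct it, smooth a random sign slightly and rescale. If $p<4$, also mix in a little of the standardized Student $t_4$ law.

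Given $F$, let $\xi$ have law $(1-t)F+tF^\circ$, and let $\xi'$ be an independent standardized logistic variable. If $\delta$ is small in terms of $t$, the law of $\sqrt{1-\delta^2}\,\xi+\delta\xi'$ is regular, because each derivative of the logistic density is bounded by a multiple of that density. As $t,\delta\to0$, these laws converge to $F$. Their informations converge to $I(F)$ by convexity, the convolution inequality and lower semicontinuity. Hence their values of $r$ converge to $r(F)$. Symmetry is preserved.

We may therefore assume that $F$ is regular, with infinite fourth moment if $p<4$. Write $I=I(F)$ and $\theta=\lambda^2I<1$. Norms and inner products of functions are those of $L^2(F)$.

### B.2. The perturbed noise

Choose $w\in C_c^\infty$ with
$$\mathbb Ew(\xi)=\mathbb E\xi w(\xi)=0,\qquad\mathbb E\xi^2w(\xi)=1. \tag{3}$$
In the two cases of the sharp bound, $\|w\|^2$ can be made arbitrarily close to $1/(\kappa(F)-1)$:

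- If $p>4$ and $F$ is symmetric, the function $(x^2-1)/(\kappa-1)$ satisfies (3) and has this squared norm. The three constraints are continuous on $L^2(F)$, so it is a limit of functions in $C_c^\infty$ that satisfy them.
- If $p<4$, then $x^2\notin L^2(F)$. The functional $w\mapsto\mathbb E\xi^2w$ is then unbounded on $C_c^\infty$, and it remains unbounded under the two continuous constraints. So $\|w\|$ can be made arbitrarily small.

Put
$$f_n=f+\frac{k\lambda^2}{n}\Big(wf-\frac12f''\Big).$$
By (3) and integration by parts, $f_n$ has mass one, mean zero and variance one. Also $f_n/f=1+O(1/n)$ uniformly. For large $n$ it is therefore the density of a law $F_n\in\mathcal N$, and $F_n\to F$. With $s=-f'/f$, Taylor's formula gives, in $L^2(F)$ and uniformly for $|a|\le Cn^{-1/2}$,
$$\frac{f_n(\cdot-a)}{f}-1=as+\frac12\Big(a^2-\frac{k\lambda^2}{n}\Big)\frac{f''}{f}+\frac{k\lambda^2}{n}w+O(n^{-3/2}). \tag{4}$$

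### B.3. The second moment

Under $\mathbb P_n$, the noise is $F$ and $A$ is diagonal, with $\lambda_0$ in the last $k_0$ positions and zeros elsewhere.

Let $n'$ be the largest multiple of $2^k$ not exceeding $n-k_0$. Let $\sigma_1,\dots,\sigma_{n'}$ be a uniformly random arrangement in which every vector of $\{\pm1\}^k$ appears equally often. Under $\mathbb Q_n$, the noise is $F_n$ and we add $\lambda t_{ij}/n'$ to $A_{ij}$ for $i,j\le n'$, where $t_{ij}=\langle\sigma_i,\sigma_j\rangle$. Since $\sum_i\sigma_i\sigma_i^\top=n'\,\mathrm{Id}$, this adds exactly $k$ eigenvalues equal to $\lambda$.

We claim that
$$\mathbb E_{\mathbb P_n}L_n^2\to\exp\Big\{\frac{k^2}{2}\Big(\sum_{m\ne2}\frac{\theta^m}{m}+\lambda^4\|w\|^2\Big)\Big\}. \tag{5}$$

Let $\sigma'$ be an independent copy of $\sigma$, with inner products $t'_{ij}$. Put $\gamma=\lambda\sqrt n/n'$ and $u_t=f_n(\cdot-\gamma t)/f-1$. Given $\sigma,\sigma'$, the second moment factors over the entries. By (4), the $O(n)$ entries outside the block contribute $1+O(1/n)$. The diagonal entries of the block have standardized shift $k\gamma/\sqrt2$ and contribute $e^{k^2\theta/2}+o(1)$. Thus
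$$\mathbb E_{\mathbb P_n}L_n^2=(e^{k^2\theta/2}+o(1))\,\mathbb E\prod_{i<j\le n'}(1+K_{ij}),\qquad K_{ij}=\langle u_{t_{ij}},u_{t'_{ij}}\rangle. \tag{6}$$

Let $\bar u$ be the mean of $u_t$ when $t$ is a sum of $k$ independent signs. By (4),
$$\bar u=k\lambda^2w/n+O(n^{-3/2}),\qquad u_t-\bar u=\gamma ts+O(1/n).$$
Consequently
$$\langle u_t,u_{t'}\rangle=\|\bar u\|^2+\langle\bar u,u_t-\bar u\rangle+\langle\bar u,u_{t'}-\bar u\rangle+I\gamma^2tt'+E(t,t'),$$
where the two cross terms and $E$ are $O(n^{-3/2})$. By balance, each cross term sums to zero over all $(i,j)$, diagonal included.

Let $y_i=(\sigma_i,\sigma_i')$. As a function of $(y_i,y_j)$, the kernel $E$ sums to zero over $\{\pm1\}^{2k}$ in each argument. Define
$$\nu(y)=\frac{\#\{i:y_i=y\}-n'4^{-k}}{\sqrt{n'}},\qquad\Gamma=\frac1{\sqrt{n'}}\sum_i\sigma_i\sigma_i'^\top .$$
Then $\sum_{i,j}E=O(n^{-1/2}|\nu|^2)$, $\sum_{i,j}t_{ij}t'_{ij}=n'\|\Gamma\|_F^2$ and $\|\Gamma\|_F\le C|\nu|$. Removing the terms with $i=j$ gives
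$$\sum_{i<j}K_{ij}=\frac{k^2\lambda^4\|w\|^2}{2}+\frac\theta2\big(\|\Gamma\|_F^2-k^2\big)+O\big(n^{-1/2}(1+|\nu|^2)\big). \tag{7}$$

Each count in $\nu$ is hypergeometric. By Hoeffding's inequality for sampling without replacement, $\mathbb Ee^{c|\nu|^2}$ is bounded for some $c>0$. In particular, the empirical law of the $y_i$ tends to the uniform law. Since $K_{ij}=\theta t_{ij}t_{ij}'/n+O(n^{-3/2})$, it follows that
$$\tfrac12\sum_{i<j}K_{ij}^2\to k^2\theta^2/4\ \text{ in probability},\qquad\sum_{i<j}|K_{ij}|^3\to0 .$$
For a fixed $k\times k$ matrix $B$, the variable $\langle B,\Gamma\rangle$ is a centred permutation statistic with summands $O(n^{-1/2})$ and variance tending to $\|B\|_F^2$. By the combinatorial central limit theorem, $\Gamma$ converges to a matrix of independent $N(0,1)$ entries. The product in (6) therefore converges in law to
$$\exp\Big\{\frac{k^2\lambda^4\|w\|^2}{2}+\frac\theta2(Q-k^2)-\frac{k^2\theta^2}{4}\Big\},$$
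where $Q$ is chi-squared with $k^2$ degrees of freedom.

It remains to check uniform integrability. Condition on $\sigma'$ and reveal the $k$ coordinates of the $\sigma_i$ one at a time. Each new coordinate is an independent balanced sign vector on each group defined by the earlier coordinates. Lemma 5 and the identity $\sum_i|B\sigma_i'|^2=n'\|B\|_F^2$ give $\mathbb Ee^{\langle B,\Gamma\rangle}\le Ce^{\|B\|_F^2/2}$. Integrating over $B$ with independent $N(0,\theta')$ entries shows that $\mathbb Ee^{\theta'\|\Gamma\|_F^2/2}$ is bounded for each $\theta'<1$.

The product in (6) is positive and at most $\exp\sum K_{ij}$. By (7) and Hölder's inequality, it is bounded in $L^{1+c}$ for some $c>0$. Since $\mathbb Ee^{\theta Q/2}=(1-\theta)^{-k^2/2}$, claim (5) follows.

### B.4. Proof of Proposition 2 and of parts (a) and (b)

Lemma 4 and (5) give $\liminf R_n(\mathcal N)>0$.

For the sharp bound, take $\chi$ from Lemma 6. Integration by parts gives $1=\mathbb E[(\xi+\chi(\xi))s(\xi)]\le\rho\sqrt I$, so $\rho$ can be made arbitrarily close to $I^{-1/2}$. Consider
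$$\sum_{m\le m_0}\frac{\lambda^m}{v_m}(T_m-k_0\lambda_0^m),$$
omitting $m=2$ if $p<4$. Proposition 1 holds along every sequence of signals, and hence also under mixtures. After scaling, this statistic satisfies the hypothesis of Lemma 4 with $d^2=k^2\sum_{m\le m_0}\lambda^{2m}/v_m$.

By the choice of $m_0$, $\chi$ and $w$, both $d^2$ and the exponent in (5) can be made arbitrarily close to $k^2V(F)/2$. Lemma 4 yields
$$\liminf R_n(\mathcal N)\ge2\bar\Phi\big(k\sqrt{V(F)/8}\big)=r(F).$$
This proves Proposition 2.

Under (1), Theorem 3 and compactness give $\limsup R_n(\mathcal F)\le\max_{\mathcal F}r$. If $\lambda\ge\lambda_c$, then (1) holds and $r\equiv0$. If $\lambda<\lambda_c$, apply Proposition 2 at a minimizer of $I$. This proves (a).

Averaging a law with its reflection preserves $\mathcal F$ and $\kappa$, and does not increase $I$. So $V$ has a symmetric minimizer, and Proposition 2 at that law proves (b).

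For the GOE, (4) holds with $f_n=f$ and $w=(x^2-1)/2$, for which $\|w\|^2=1/2$. The argument above, with $\chi=0$, and Theorem 3 then prove (2). Here both are applied with $p=8$ and $M=105$.

### B.5. Proof of part (c)

Write $V=\Psi(I)+\lambda^4/(\kappa-1)$, where $\Psi$ is convex and increasing. Let $F^*$ be a symmetric minimizer, and put
$$c_4=\frac{\lambda^4}{(\kappa(F^*)-1)^2\,\Psi'(I(F^*))}>0,\qquad J(F)=I(F)-c_4\mathbb E_F\xi^4 .$$
Along $(1-t)F^*+tF$, bound $I$ by its chord and differentiate at $t=0$. This shows that $F^*$ minimizes $J$ on $\mathcal F$. Convexity also gives
$$V(F)-V(F^*)\ge\Psi'(I(F^*))\,(J(F)-J(F^*)),$$
so every minimizer of $V$ minimizes $J$.

Consider the infimum of $J$ over symmetric laws with $\mathbb E\xi^2=y_1$ and $\mathbb E|\xi|^p\le y_2$. It is convex in $(y_1,y_2)$ and nonincreasing in $y_2$. It is finite near $(1,M)$, because rescalings of $F^\circ$ are feasible and $\mathbb E\xi^4\le y_2^{4/p}$. Take a subgradient $(-c_2,-c_p)$ at $(1,M)$, so that $c_p\ge0$. Then
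$$I(F)+\mathbb E_F\big(c_2\xi^2-c_4\xi^4+c_p|\xi|^p\big)\ge J(F^*)+c_2+c_pM$$
for all symmetric laws with finite $p$-th moment. By symmetrization, the inequality holds without symmetry too. Every minimizer of $V$ attains equality. Moreover $c_p>0$, since otherwise dilations would send the left side to $-\infty$.

Because $I=4\int((\sqrt f)')^2$, the left side is the quadratic form of the stated operator at $\sqrt f$. The potential is continuous and tends to infinity, so the ground state exists and is unique up to sign. A Gaussian function solves the eigenvalue equation only if the potential is quadratic. ∎

## Appendix C. Proof of Proposition 1

Write $A=A_n$, $\ell=\log n$, $x_{ij}=\sqrt nX_{ij}$ and $a_{ij}=\sqrt nA_{ij}$. Since $A\succeq0$,
$$A_{ij}^2\le A_{ii}A_{jj},\qquad\sum_jA_{ij}^2\le CA_{ii},\qquad\sum_{i,j}a_{ij}^2\le Cn. \tag{8}$$
Put $\mu_n=\mathbb E_{F_n}\chi$ and $\zeta_{ij}=\xi_{ij}+\chi(\xi_{ij})-\mu_n$. Define
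$$Z_1=\sqrt{\frac2n}\sum_i\zeta_{ii},\qquad Z_2=\frac2n\sum_{i<j}(\xi_{ij}^2-1),\qquad Z_m=n^{-m/2}\!\!\sum_{i_1,\dots,i_m\text{ distinct}}\!\!\zeta_{i_1i_2}\cdots\zeta_{i_mi_1}\quad(m\ge3).$$
We construct statistics with $T_m=\operatorname{tr}A^m+Z_m+o_{\mathbb P}(1)$, and then find the limit of the $Z_m$.

### C.1. Screening the rows

Mark each pair $i<j$ independently with probability $1/\ell$. The marks and the marked entries form the *pilot data*. For a marked pair, let $z_{ij}$ be $x_{ij}$ clipped to $[-21\ell,21\ell]$. For other pairs, let $z_{ij}=0$.

Call a set of $q=\lceil\ell^8\rceil$ indices *dense* if the average of $z_{ij}$ over its pairs is at least $1/(4\ell^2)$. Let $S_0$ be the union of a maximal family of disjoint dense sets, chosen by a fixed rule. Put
$$S=S_0\cup\{i:x_{ii}>\ell/2\},\qquad H=\{i:a_{ii}>1/\ell\},\qquad H_0=\{i:1/\ell<a_{ii}\le\ell\}.$$
We claim that $|S|=o_{\mathbb P}(n)$ and that, for bounded rank,
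$$\sum_{i\in H_0\setminus S_0}A_{ii}=o_{\mathbb P}(1),\qquad\sum_{i\in H\setminus S}A_{ii}=o_{\mathbb P}(1). \tag{9}$$

By Hoeffding's inequality, the averages over all $q$-sets are within $1/(20\ell^2)$ of their means, except with probability at most $2n^q\exp(-cq^2/\ell^6)\to0$. Work on this event. For $|a|\le\ell$, the clipped value of $a+\xi$ has mean within $\mathbb E(|\xi|-20\ell)_+\le1/(20\ell)$ of $a$. Since clipping is 1-Lipschitz, this mean is at most $|a|+1/(20\ell)$ for every $a$.

It follows that the average of $|a_{ij}|$ on a dense set is at least $1/(10\ell)$. By (8), so is the average of $a_{ii}$. Hence $|S_0|\le10\ell\sqrt n\operatorname{tr}A$. By Markov's and Chebyshev's inequalities, the expected number of $i$ with $x_{ii}>\ell/2$ is $O(\sqrt n/\ell+n/\ell^2)$. Thus $|S|=o_{\mathbb P}(n)$.

Now write $a_{ij}=\langle\alpha_i,\alpha_j\rangle$ with $\alpha_i\in\mathbb R^{\operatorname{rank}A}$. Partition the ball of radius $\sqrt\ell$ into $O(\ell^{\operatorname{rank}A})$ cells of diameter at most $\ell^{-1/2}$. If $i,j\in H_0$ and their vectors share a cell, then
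$$\ell\ge a_{ij}=\tfrac12\big(|\alpha_i|^2+|\alpha_j|^2-|\alpha_i-\alpha_j|^2\big)\ge1/(2\ell).$$
So any $q$ indices of $H_0$ from one cell form a dense set. By maximality, $|H_0\setminus S_0|=O(q\ell^{\operatorname{rank}A})$. Each of these indices has $A_{ii}\le\ell/\sqrt n$, which gives the first part of (9). An index with $a_{ii}>\ell$ lies outside $S$ with probability at most $8/\ell^2$, which gives the second part.

### C.2. Centring and the first two statistics

Let $b(a)=\mathbb E_{F_n}\chi(a+\xi)-\mu_n$ and $\varepsilon_n=|\mathbb E_{F_n}\chi'|\to0$. Then $|b(a)|\le C\min(1,|a|)$ and $|b(a)|\le\varepsilon_n|a|+Ca^2$. Therefore
$$|b(a)|\le(\varepsilon_n+C/\ell)|a|\qquad\text{unless }1/\ell<|a|\le\ell. \tag{10}$$
We use (9) only to bound terms involving $b$. It is not needed when $\chi=0$.

Let $\hat\mu=\ell\binom n2^{-1}\sum_{\text{marked}}\chi(x_{ij})$. Its variance is $O(\ell/n^2)$, and by (8) its bias for $\mu_n$ is $O(\varepsilon_nn^{-1/2}+n^{-1})$. Thus
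$$\sqrt n(\hat\mu-\mu_n)=o_{\mathbb P}(1). \tag{11}$$

Define
$$T_1=\operatorname{tr}X+\sqrt{2/n}\sum_{i\notin S_0}\big(\chi(x_{ii}/\sqrt2)-\hat\mu\big),\qquad T_2=\operatorname{tr}X^2-n-1 .$$
The diagonal is independent of the pilot data. Given those data, $T_1-\operatorname{tr}A-Z_1$ has mean
$$\sqrt{2/n}\sum_{i\notin S_0}\big(b(a_{ii}/\sqrt2)+\mu_n-\hat\mu\big).$$
For $i\notin H_0$, the bounds leading to (10) give $|b(a_{ii}/\sqrt2)|\le(\varepsilon_n+C/\ell)a_{ii}$. With (9) and (11), the mean is $o_{\mathbb P}(1)$. The conditional variance is at most $Cn^{-1}(|S_0|+\sum_i\min(1,a_{ii}^2))=o_{\mathbb P}(1)$. This settles $m=1$.

For $m=2$ we have directly
$$T_2-\operatorname{tr}A^2-Z_2=2\operatorname{tr}(AW)+\tfrac2n\sum_i(\xi_{ii}^2-1)=o_{\mathbb P}(1).$$

### C.3. The transformed matrix

Let $Y$ be symmetric and zero on the diagonal and on marked pairs. On the other pairs, set
$$Y_{ij}=X_{ij}+n^{-1/2}(\chi(x_{ij})-\hat\mu)\,\mathbb 1\{i,j\notin S\}.$$
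Let $\mathcal G$ be the $\sigma$-field generated by the pilot data and the diagonal. Write $Y=\bar A+N$ with $\bar A=\mathbb E[Y\mid\mathcal G]$. Given $\mathcal G$, the $N_{ij}$ with $i<j$ are independent and centred, with variances at most $C/n$.

Let $A^\circ$ be $A$ with its diagonal set to zero. If $i,j\notin H$, then $|a_{ij}|\le1/\ell$. So (8)–(11) give
$$\|\bar A-A^\circ\|_F^2\le C\Big(\sum_{\text{marked}}A_{ij}^2+n(\hat\mu-\mu_n)^2+(\varepsilon_n+1/\ell)^2+\sum_{i\in H\setminus S}A_{ii}\Big)=o_{\mathbb P}(1). \tag{12}$$
The first sum has expectation $O(1/\ell)$. It is the only term present when $\chi=0$.

### C.4. The statistics $T_m$ for $m\ge3$

Let $D=\{i:X_{ii}>1/\ell\}$. The moment bound gives $\max_i|W_{ii}|=O_{\mathbb P}(n^{1/p-1/2})$. Hence, with probability tending to one, $|D|\le C\ell$ and $A_{ii}\le2/\ell$ for all $i\notin D$.

For a matrix $B$, indices $u,v\in D$ and $s\ge2$, set
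$$C_m(B)=\sum B_{i_1i_2}\cdots B_{i_mi_1},\qquad G_s(B)_{uv}=\sum B_{ui_1}B_{i_1i_2}\cdots B_{i_{s-1}v}.$$
Both sums run over distinct indices outside $D$. Let $\bar C_m$ and $\bar G_s$ be the same sums for $B=A$ with repetitions allowed, and let $\bar G_1=A_{DD}$. By the Schur complement formula, for small $z$,
$$\det(\mathrm{Id}-zA)=\det(\mathrm{Id}-zA_{D^cD^c})\,\det\Big(\mathrm{Id}-\sum_{s\ge1}z^s\bar G_s\Big).$$
Taking logarithms and comparing coefficients gives
$$\operatorname{tr}A^m=\bar C_m+\Xi_m(\bar G),\qquad\Xi_m(G)=\sum_{j=1}^m\frac mj\sum_{s_1+\dots+s_j=m}\operatorname{tr}(G_{s_1}\cdots G_{s_j}).$$
We define
$$T_m=C_m(Y)+\Xi_m(\hat G),\qquad\hat G_1=X_{DD},\quad\hat G_2=G_2(X)-\mathrm{Id},\quad\hat G_s=G_s(Y)\ \ (s\ge3).$$

Put $\|B\|_\star=\|B\|_F+\sum_u|B_{uu}|$. This norm is monotone in the absolute values of the entries. For a product of two or more matrices, it is at most twice the product of their Frobenius norms. So $\Xi_m$ is Lipschitz on $\|\cdot\|_\star$-bounded sets, uniformly in $|D|$. Also $\|\bar G_s\|_\star=O(1)$ by (8). It therefore suffices to show
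$$\|\hat G_s-\bar G_s\|_\star=o_{\mathbb P}(1),\qquad C_m(Y)=\bar C_m+Z_m+o_{\mathbb P}(1). \tag{13}$$

*Step 1: the cases $s=1,2$.* Condition on the diagonal, which determines $D$. The off-diagonal entries of $W_{DD}$ have variance $1/n$, and its diagonal was bounded above. Each entry of $\hat G_2-\bar G_2$ is a sum of boundedly many centred terms of variance $O(1/n)$, plus $n^{-1}\sum_{i\notin D}\xi_{ui}^2-1$ when $u=v$. By the von Bahr–Esseen inequality with exponent $\min(p/2,2)$, this last term is $O(n^{-c})$ in $L^1$. There are $O(\ell^2)$ entries, so (13) holds for $s\le2$. From now on $s\ge3$.

*Step 2: repeated indices.* By (8), the weight of a closed walk is at most $\prod_tA_{i_ti_t}$ in absolute value. An index outside $D$ that occurs twice contributes $\sum_{i\notin D}A_{ii}^2\le C/\ell$. The same reasoning applies to paths, so
$$|\bar C_m-C_m(A^\circ)|\le C/\ell,\qquad|(\bar G_s-G_s(A^\circ))_{uv}|\le(C/\ell)\sqrt{A_{uu}A_{vv}} .$$

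*Step 3: bias.* Replace $A^\circ$ by $\bar A$ one factor at a time. In each difference, take absolute values entrywise and drop the distinctness constraint. The product bound for $\|\cdot\|_\star$ and (12) show that $|C_m(\bar A)-C_m(A^\circ)|$ and $\|G_s(\bar A)-G_s(A^\circ)\|_\star$ are $o_{\mathbb P}(1)$.

*Step 4: mixed terms.* Expand $C_m(\bar A+N)$ and $G_s(\bar A+N)_{uv}$, and fix the $j\ge1$ edge positions that carry $N$. For the cycle, assume $j<m$. The edges of each cycle or path are distinct, so different monomials in $N$ are orthogonal given $\mathcal G$. Each monomial has second moment $O(n^{-j})$. It arises from boundedly many assignments of the vertices incident to $N$-edges.

The coefficient of an assignment is bounded by a product over the maximal arcs of $\bar A$-edges. An arc of length $e$ contributes the entry of $|\bar A|^e$ at its endpoints, where $|\bar A|$ is the entrywise absolute value. Summing the squared product over the arc endpoints gives $O_{\mathbb P}(1)$, since $\|\bar A\|_F=O_{\mathbb P}(1)$. The remaining summed vertices lie between two $N$-edges, and there are at most $j-1$ of them. The conditional second moment is therefore $O_{\mathbb P}(n^{-j}n^{j-1})=O_{\mathbb P}(1/n)$, uniformly in $u,v$.

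Since $|D|=O_{\mathbb P}(\ell)$, this proves the first part of (13). It also gives $C_m(Y)=\bar C_m+C_m(N)+o_{\mathbb P}(1)$.

*Step 5: the pure noise term.* Suppose $(N'_{ij},N''_{ij})_{i<j}$ are independent centred pairs with variances $O(1/n)$. By orthogonality of different cycles and telescoping, their sums over $m$-cycles differ in mean square by at most
$$\frac Cn\sum_{i<j}\mathbb E(N'_{ij}-N''_{ij})^2. \tag{14}$$
Apply this given $\mathcal G$. Take $N'$ to be $N$ with the rows and columns in $D$ set to zero, and $N''$ to be $n^{-1/2}\zeta$ with the marked entries set to zero. A pair that meets $S\cup D$ contributes $O(1/n)$ to the sum, and any other pair contributes $O(a_{ij}^2/n)$. So (14) is $O((1+|S|+|D|)/n)=o_{\mathbb P}(1)$.

A second application, conditional on the marks alone, restores the marked entries of $\zeta$ at a mean square cost of $O(1/\ell)$. Thus $C_m(N)=Z_m+o_{\mathbb P}(1)$, and (13) is proved.

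### C.5. Joint normality

The variances of the $Z_m$ converge to $v_m$. The variable $Z_1$ is independent of the others and satisfies Lindeberg's condition.

The squares of $\zeta$, and of $\xi^2-1$ when $p>4$, are uniformly integrable. By (14) and its obvious analogue for $Z_2$, we may replace these variables by bounded centred truncations, at a uniformly small cost in $L^2$. We then compute moments.

For $m\ge2$, $Z_m$ is a constant times $n^{-m/2}$ times a sum over copies of a graph with $m$ vertices, namely an edge or a cycle. A product of copies has mean zero unless every edge, and hence every vertex, lies in at least two of them. By the normalization, only configurations in which every vertex lies in exactly two copies contribute in the limit. In such a configuration, adjacent edges of a copy are shared with the same partner. The copies therefore form identical pairs on disjoint vertex sets. This gives Wick's formula for independent Gaussians. ∎

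## Appendix D. Proof of Theorem 2

Since $R_n\le1$ and $R_n$ is nonincreasing in $\lambda$, it suffices to prove the lower bound for $\tau<\infty$ and the upper bound for $0<\tau<\infty$.

*Lower bound.* Use GOE noise and the primary spikes of Appendix B.3. Under the alternative, add $\lambda\Pi$, where $\Pi$ is a uniformly random projection of rank $k$ on the first $n'=n-k_0$ coordinates. Rotation invariance and Jensen's inequality give
$$\mathbb E_{\mathbb P_n}L_n^2=\mathbb E\exp\Big(\frac{n\lambda^2}2\sum_{j\le k}\Pi_{jj}\Big)\le\mathbb E\exp\Big(\frac{nk\lambda^2}2\Pi_{11}\Big)\le\Big(1-\frac{nk\lambda^2}{n'}\Big)^{-k/2}\to e^{\tau^2/2}.$$
The last inequality is Jensen's again: $\Pi_{11}$ times an independent chi-squared variable with $n'$ degrees of freedom is chi-squared with $k$. Apply Lemma 4 to $(\operatorname{tr}X-k_0\lambda_0)/\sqrt2$, for which $d=\tau/\sqrt2$. This gives $\liminf R_n(\mathcal F)\ge\operatorname{erfc}(\tau/4)$.

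*Upper bound.* Take $\chi=0$, so that $\rho=1$ for every $F$. Apply Lemma 7 with $g(z)=z$, $\rho_1>1$ and $t=\max(\lambda_0,\rho_1)$. By Schwarz's lemma, $|h(x)-x|\le\varepsilon x$ on $[0,1]$. So $h(x)\ge(1-\varepsilon)\min(x,1)$ on $[0,\beta]$. For large $n$ it follows that
$$\sup_{\mathcal A_0}\operatorname{tr}h(A)\le k_0(\min(t,\beta)+\varepsilon),\qquad\inf_{\mathcal A_1}\operatorname{tr}h(A)\ge k_0(\lambda_0-\varepsilon)+(1-\varepsilon)k\lambda .$$
Reject if $\sum_mh_mT_m>k_0\lambda_0+\tau/2$ or if $\operatorname{tr}X>K$. By Chebyshev's inequality, the second rule errs with probability $O(K^{-2})$ under the null, and also when $\operatorname{tr}A>2K$. When $\operatorname{tr}A\le2K$, Proposition 1 applies, and the limiting variance tends to $2$ as $\varepsilon\to0$.

Let $\varepsilon\to0$, then $\rho_1\downarrow1$, then $K\to\infty$. By (1), $\min(t,\beta)\to\lambda_0$, so the bound on each limiting error tends to $\bar\Phi(\tau/\sqrt8)$. Compactness of $\mathcal F$ makes this uniform in the noise law. ∎

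## Appendix E. Proof of Theorem 3

### E.1. A test for one noise law

Fix $F\in\mathcal F$ and put $\rho_0=\max(I(F)^{-1/2},\lambda)$. Let $v_m^\circ=2m\rho_0^{2m}$ for $m\neq2$, and $v_2^\circ=2(\kappa(F)-1)$. Omit the index $m=2$ throughout unless $1<\kappa(F)<\infty$. Define
$$g(z)=\sum_{m\le m_0}\frac{\lambda^mz^m}{v_m^\circ}.$$
This polynomial increases on $[0,\infty)$. As $m_0\to\infty$ we have $g(\lambda)\uparrow V(F)/2$, also when $V(F)=\infty$.

Take $\rho_1>\rho_0$ and $t=\max(\lambda_0,\rho_1)$. Choose $\chi$ by Lemma 6, so that $\rho<\rho_1$, and choose $h$ by Lemma 7. Reject when
$$\sum_mh_mT_m>k_0g(\lambda_0)+kg(\lambda)/2 .$$

By Proposition 1, along any $F_n\to F$ and any signals in $\mathcal A_0\cup\mathcal A_1$, the left side minus $\operatorname{tr}h(A)$ is asymptotically centred normal. Its limiting standard deviation is at most
$$(\rho_1/\rho_0)^{m_0}\sqrt{g(\lambda)}+\varepsilon\Big(\sum_mv_m\rho_1^{-2m}\Big)^{1/2},$$
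and the series converges because $\rho<\rho_1$. Moreover
$$\sup_{\mathcal A_0}\operatorname{tr}h(A)\le k_0g(\min(t,\beta))+k_0\varepsilon,\qquad\inf_{\mathcal A_1}\operatorname{tr}h(A)\ge k_0g(\lambda_0)+kg(\lambda)-k_1\varepsilon .$$
By (1), $\min(t,\beta)\to\lambda_0$ as $\rho_1\downarrow\rho_0$. Also $\bar\Phi(k\sqrt{g(\lambda)}/2)\to r(F)/2$ as $m_0\to\infty$.

Given $j\ge1$, choose $m_0$ large, then $\rho_1$ close to $\rho_0$, then $\varepsilon$ small. We obtain tests $\varphi_n^F$ with
$$\limsup_ne_n(\varphi_n^F,F_n)\le r(F)/2+1/j\qquad\text{whenever }F_n\to F. \tag{15}$$

### E.2. One test for all noise laws

There is $\delta_F\in(0,1/j)$ such that, for all large $n$,
$$e_n(\varphi_n^F,F')\le r(F)/2+2/j\qquad\text{for all }F'\in\mathcal F\text{ with }d_L(F',F)<\delta_F .$$
Otherwise some sequence $F_n\to F$ would violate (15). Cover $\mathcal F$ by finitely many of these balls, with centres $F^i$. For any law $F'$, let the weights $\omega_i(F')$ sum to one and be proportional to $(\delta_{F^i}-d_L(F',F^i))_+$. Take equal weights if these all vanish. By compactness, the weights are Lipschitz on a neighbourhood of $\mathcal F$.

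Let $\hat F$ be the empirical law of $(\sqrt nX_{ij})_{i<j}$. By (8) and the Dvoretzky–Kiefer–Wolfowitz inequality, $d_L(\hat F,F')\to0$ in probability under noise $F'$, uniformly over $F'\in\mathcal F$ and over the signals. Hence $\mathbb E|\omega_i(\hat F)-\omega_i(F')|\to0$ uniformly.

So there is $n_j$ such that, for $n\ge n_j$ and all $F'\in\mathcal F$, the test $\varphi_n^{(j)}=\sum_i\omega_i(\hat F)\varphi_n^{F^i}$ satisfies
$$e_n(\varphi_n^{(j)},F')\le\tfrac12\sup\{r(F):F\in\mathcal F,\ d_L(F,F')\le1/j\}+3/j .$$
Let $j(n)\to\infty$ slowly enough that $n\ge n_{j(n)}$ for all large $n$, and put $\varphi_n=\varphi_n^{(j(n))}$. Since $r$ is upper semicontinuous, $\limsup e_n(\varphi_n,F_n)\le r(F)/2$ whenever $F_n\to F$. ∎
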